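\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\Sg}{\mathcal S_\gamma}
\newcommand{\cOm}{\overline{\Omega}}

\title{Learning Optimal Feedback Laws for Analytic Control Problems\\ from One or Few Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how polynomial feedback laws generalize when they are learned by minimizing a penalized closed loop cost over $I$ initial conditions. The data are real analytic, the running cost is bounded below by a positive definite quadratic form, and the linearization is stabilizable. The penalty weight $\gamma$ tends to zero, and the degree and the horizon grow at least like $L=\log(1/\gamma)$. Suppose that the eigenvalues of the linearized optimal closed loop are rationally independent, which is the generic case. We prove that almost any \emph{single} initial condition whose optimal trajectory stays in the computational domain then suffices to recover every Taylor coefficient of the optimal feedback. If the value function has a geometrically convergent expansion in the penalized basis, the same training recovers the feedback throughout the domain. Under this assumption and a generic Diophantine condition, $I\le L^d$ random initial conditions give an error of at most $C\exp(-c\min\{L,(IL)^{1/d}\})$ in dimension $d$. For approximate minimizers this exponent is optimal up to a factor $(\log L)^{1/d}$, and up to a constant for linear-quadratic problems. Rational relations among the eigenvalues can impose an error floor for every finite training set. The proofs rest on a quantitative unique continuation estimate along trajectories.
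\end{abstract}

\noindent\textbf{Keywords:} optimal feedback control, generalization, polynomial approximation, unique continuation, normal forms.

\section{Introduction}

An optimal feedback law is a function on the whole state space, and computing it from the Hamilton--Jacobi--Bellman (HJB) equation is expensive. One alternative is to parametrize the feedback and minimize its closed loop cost over a set of initial conditions. This was done with neural networks by \citet{KW} and with penalized polynomials by \citet{KVW}. The experiments in the second paper use very few initial conditions, often five or fewer. The objective then sees the feedback only along a few curves, and the basic question is why the result should be any good elsewhere.

The available theory says little about this. The convergence theorem of \citet{KVW} concerns the training trajectories. Their Section~8 treats one training trajectory and obtains stability in a tube around it, assuming stability near its two ends. It gives neither a size for the tube nor optimality inside it. \citet{KVa,KVb} weaken the regularity required of the value function, but they average the cost over an open set of initial conditions. Statistical analyses of learned controllers, such as \citet{HFG} and \citet{KM}, give bounds that become small as the number of samples grows. Supervised methods reduce the number of samples by adding derivative data \citep{AKK,GAHKK}. For linear systems with linear feedback, extrapolation to unseen initial states was studied by \citet{Razin}.

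In the present work we show that, for analytic problems, the training set generically does not have to grow at all. We assume analytic data, a nondegenerate running cost and a stabilizable linearization. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the optimal closed loop system at the origin, let $\gamma$ be the penalty weight, and put $L=\log(1/\gamma)$. The degree and the horizon are at least a fixed multiple of $L$. We obtain the following results.
\begin{itemize}
\item Let the $\lambda_j$ be linearly independent over $\Q$. Training on almost any one state whose optimal trajectory stays in the domain recovers all Taylor coefficients of the optimal feedback. The value function may have kinks elsewhere. If it has a geometrically convergent expansion in the penalized basis, the learned feedback converges throughout the domain (Theorem~\ref{T1}).
\item Under the same expansion hypothesis, $I\le L^d$ random initial conditions give an error of at most $Ce^{-c\,\Xi}$, where
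\begin{equation}\label{Xi}
\Xi=\min\big\{L,\ (IL)^{1/d},\ I^{1/(d-r)}\big\}.
\end{equation}
Here $r\ge1$ is the number of eigenvalues that are rationally independent in a weak quantitative sense. The last term is omitted in the generic case $r=d$ (Theorem~\ref{T2}).
\item For approximate minimizers, the first two terms in \eqref{Xi} are necessary for every such problem, up to a factor $(\log L)^{1/d}$. All three are exact for linear-quadratic problems with rational data and a diagonalizable closed loop (Theorem~\ref{T3}).
\end{itemize}
Generically, therefore, the exponent depends only on the product $I\log(1/\gamma)$ until $I$ reaches $L^{d-1}$. Doubling the number of digits to which one trains is worth as much as doubling the number of trajectories.

The mechanism is unique continuation. The coefficient penalty bounds the learned polynomial on a complex domain, and a generic trajectory of a stable equilibrium lies in no analytic hypersurface. The qualitative idea that few trajectories can determine an analytic model is known in system identification; see \citet{Sontag} for finitely many parameters and \citet{Shumaylov} for analytic vector fields. Estimates for polynomials on one exponential curve were proved by \citet{CP} and \citet{KL}. We need an estimate that is sharp in the number of curves. It must also apply to functions that are not polynomials, have large norm, and are known to be small only along perturbed trajectories. We derive it from an interpolation determinant, in the spirit of \citet{BP}, and from the contraction of the optimal flow.

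The paper is organized as follows. Sections~\ref{S2} and~\ref{S3} introduce the control problem and the learning problem. Section~\ref{S4} states the convergence theorems. Section~\ref{S5} proves the unique continuation estimates, and Section~\ref{S6} gives the lower bounds. The remaining proofs are in the Appendix.

We close with some notation. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\gamma$, $I$, the degree or the horizon. For a multi-index $\alpha$ we write $|\alpha|=\sum_j|\alpha_j|$. For a polynomial or power series $P$, the norm $\|P\|$ is the sum of the moduli of its coefficients.

\section{Statement of the Problem}\label{S2}

Let $d\ge2$, $\Omega=(-l,l)^d$, $\beta>0$ and $0\ne B\in\R^{d\times m}$. We consider
\begin{equation}\label{OCP}
V(x)=\inf_u\int_0^\infty\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad y'=f(y)+Bu,\quad y(0)=x,\quad y(t)\in\cOm .
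\end{equation}
The state constraint is the one imposed by the learning problem. It does not change the value at states that have an unconstrained optimal trajectory inside $\Omega$. We assume throughout:

\medskip\noindent\textbf{(H1)} The functions $f$ and $\ell$ are real analytic near $\cOm$, with $f(0)=0$, $\ell(0)=0$ and $\ell(y)\ge c|y|^2$ on $\cOm$. The pair $(Df(0),B)$ is stabilizable.\medskip

For a function $v$ we put $u_v=-\frac1\beta B^\top\nabla v$. We write $u^*=u_V$ and $b=f+Bu^*$. On an open subset of $\Omega$ where $V$ is $C^1$, it solves the HJB equation
\[
\ell+f\cdot\nabla V-\frac1{2\beta}|B^\top\nabla V|^2=0 .
\]
Completing the square shows that every trajectory in such a set satisfies
\begin{equation}\label{ident}
\int_0^s\Big(\ell(y)+\frac\beta2|u|^2\Big)dt+V(y(s))-V(y(0))=\frac\beta2\int_0^s|u-u^*(y)|^2dt .
\end{equation}

Let $\G$ be the set of $x\in\Omega$ with $V(x)<\infty$ all of whose optimal trajectories stay in $\Omega$. We call a compact set $K$ \emph{regular} if the solutions $y(\cdot\,;x)$ of $y'=b(y)$ with $x\in K$ tend to $0$ within an open subset of $\Omega$ on which $V$ is analytic. These solutions are optimal by \eqref{ident}.

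\begin{prop}\label{P1}
The function $V$ is analytic near $0$, and the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A=Db(0)$ have negative real parts. The set $\G$ is open, and almost every point of $\G$ is the center of a regular closed ball.
\end{prop}

The proof is in the Appendix. For a regular $K$, the trajectories from $K$ together with $0$ form a compact set. We fix a connected open neighborhood $U$ of this set such that $\overline U\subset\Omega$ and $V$ is analytic near $\overline U$.

Let $r$ be the largest size of a set $J\subset\{1,\dots,d\}$ such that, for some $C$,
\begin{equation}\label{dio}
|\alpha\cdot\lambda|\ge e^{-C|\alpha|}\quad\text{for all nonzero }\alpha\in\mathbb Z^d\text{ supported in }J .
\end{equation}
We always have $r\ge1$. If the $\lambda_j$ are algebraic numbers, Liouville's inequality shows that $r$ is the dimension of their span over $\Q$.

\begin{rem}\label{generic}
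Given $B$, $\beta$ and $\nabla^2\ell(0)$, one has $r=d$ for almost every matrix $Df(0)$. Indeed, the eigenvalues of the Hamiltonian matrix of the linearized problem are $\pm\lambda_j$. The coefficients of $\prod_j(s-\lambda_j^2)$ are therefore polynomials in $Df(0)$. Their leading homogeneous parts are the coefficients of the characteristic polynomial of $Df(0)^2$, which are algebraically independent. So the map from $Df(0)$ to the spectrum is a submersion almost everywhere. By the Borel--Cantelli lemma, almost every spectrum satisfies \eqref{dio} with $J=\{1,\dots,d\}$.
\end{rem}

\section{Polynomial Learning Problem}\label{S3}

We use one of the following two bases, indexed by $\alpha\in\mathbb N^d$ with $|\alpha|\ge2$.
\begin{itemize}
\item The monomials $\phi_\alpha(y)=(y/R)^\alpha$ with $R\ge l$. The experiments of \citet{KVW} use $R=l$.
\item The tensor Chebyshev polynomials $\rho^{-|\alpha|}T_\alpha(y/l)$ with $\rho>1$, each minus its first order Taylor polynomial at $0$.
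\end{itemize}
In both cases $\sum_\alpha|\phi_\alpha|$ converges locally uniformly on a connected open set $\mathcal D\subset\C^d$ containing $\Omega$. It is a polydisc in the first case and a product of ellipses in the second. Moreover, if a polynomial $v$ of degree $n$ with $v(0)=0$ and $\nabla v(0)=0$ is bounded by $1$ on a fixed ball, then its coefficients in either basis have $\ell_1$ norm at most $C^n$.

Let $y_0^1,\dots,y_0^I$ be the training set, $X$ a finite set of multi-indices, and $v=\sum_{\alpha\in X}\theta_\alpha\phi_\alpha$. Let $\tilde y_i$ solve $\tilde y_i'=f(\tilde y_i)+Bu_v(\tilde y_i)$ with $\tilde y_i(0)=y_0^i$, and put
\[
\mathcal J_T(v)=\frac1I\sum_{i=1}^I\int_0^T\Big(\ell(\tilde y_i)+\frac\beta2|u_v(\tilde y_i)|^2\Big)dt .
\]
We set $\mathcal J_T(v)=\infty$ if some $\tilde y_i$ leaves $\cOm$ before time $T$. For a fixed $\omega\in[0,1]$, the learning problem of \citet{KVW} is
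\begin{equation}\label{LP}
\min_{\theta\in\R^X}\ \mathcal J_T(v)+\gamma\Big(\frac{1-\omega}2|\theta|_2^2+\omega|\theta|_1\Big).
\end{equation}
Fix a tolerance $M>0$. We denote by $\Sg$ the set of polynomials whose objective value exceeds the infimum by at most $M\gamma$. It contains all minimizers. We always work in the range
\begin{equation}\label{range}
L=\log\frac1\gamma,\qquad X\supset\{\alpha:2\le|\alpha|\le C_1L\},\qquad C_1L\le T\le\infty,\qquad 1\le I\le L^d .
\end{equation}
Here $C_1\ge2$ is a large constant that depends only on the control problem and the basis. Sufficiently large hyperbolic crosses are admissible for $X$. The range of $I$ includes the value $L^{d-1}$, beyond which \eqref{Xi} no longer grows.

Our global statements need one more hypothesis.

\medskip\noindent\textbf{(H2)} Near $0$ the value function agrees with a series $\overline V=\sum_\alpha\bar\theta_\alpha\phi_\alpha$ whose coefficients satisfy $|\bar\theta_\alpha|\le Ce^{-c|\alpha|}$.\medskip

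For monomials this says that the Taylor series of $V$ converges on a polydisc of radius larger than $R$. For the Chebyshev basis with $\rho$ close to $1$, it holds whenever the germ of $V$ extends analytically to a neighborhood of $\cOm$.

\begin{prop}\label{P2}
Under \textup{(H2)} we have $V=\overline V$ on $\G$, and every compact subset of $\G$ is regular.
\end{prop}

This is also proved in the Appendix. Under (H2) we write $u^*=u_{\overline V}$ on all of $\Omega$.

\section{Convergence and Generalization}\label{S4}

We begin with a training set consisting of one point. The theorems of this section are proved in the Appendix, using Section~\ref{S5}.

\begin{theo}\label{T1}
Assume that $\lambda_1,\dots,\lambda_d$ are linearly independent over $\Q$. For almost every $x\in\G$ the following holds for the training set $\{x\}$ and any choice of $v_\gamma\in\Sg$, as $\gamma\to0$ in the range \eqref{range}.
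\begin{enumerate}
\item[(a)] There is $c>0$ such that $\partial^\alpha(u_{v_\gamma}-u^*)(0)=O(\gamma^c)$ for every $\alpha$. In particular, for small $\gamma$ the origin is an exponentially stable equilibrium of the learned closed loop system.
\item[(b)] If \textup{(H2)} holds, then $u_{v_\gamma}\to u^*$ in $C^1$ on every compact subset of $\Omega$. Given a compact $K'\subset\G$, for small $\gamma$ all learned trajectories from $K'$ stay in $\Omega$ and tend to $0$ exponentially. Their infinite horizon costs converge to $V$ uniformly on $K'$.
\end{enumerate}
\end{theo}

The next theorem gives the rate. It makes no arithmetic assumption on the eigenvalues, which enter only through $r$.

\begin{theo}\label{T2}
Let $y_0^1,y_0^2,\dots$ be independent samples from a bounded density supported in a regular set $K$, and let $\Xi$ be given by \eqref{Xi}. Almost surely there are $c,C,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, all $X,T,I$ in the range \eqref{range}, and all $v\in\Sg$.
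\begin{enumerate}
\item[(a)] The Taylor coefficients of $u_v-u^*$ at $0$ of order less than $\lfloor c\,\Xi\rfloor$ are bounded by $\gamma^c$.
\item[(b)] Assume \textup{(H2)}, and let $\Omega'\subset\Omega$ and $K'\subset\G$ be compact. With constants that also depend on these sets,
\[
\|u_v-u^*\|_{C^1(\Omega')}\le Ce^{-c\,\Xi}.
\]
If $\Xi\ge C$, the learned trajectory from each $x\in K'$ stays in $\Omega$, tends to $0$ exponentially, and has infinite horizon cost at most $V(x)+Ce^{-c\,\Xi}$.
\end{enumerate}
\end{theo}

\begin{rem}
The sampling set $K$ may be an arbitrarily small ball, unrelated to the test set $K'$. Since $r\ge1$, we always have $\Xi\ge\min\{L,I^{1/(d-1)}\}$. Without (H2), part (a) still gives the error $Ce^{-c\,\Xi}$ on a fixed ball around $0$, once the terms of $u_v$ of order at least $\lfloor c\,\Xi\rfloor$ are discarded.
\end{rem}

\section{Unique Continuation along Trajectories}\label{S5}

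Throughout this section the training set lies in a regular set $K$, and $y_i=y(\cdot\,;y_0^i)$. We fix a complex ball $\mathbb B$ around $0$ whose closure lies in $\mathcal D$ and in a domain where $V$ is holomorphic.

By the Poincar\'e--Dulac theorem \citep[Sections 4 and 5]{IY}, there are local coordinates $z=\psi(y)$ in which $y'=b(y)$ becomes
\begin{equation}\label{NF}
z_j'=\lambda_jz_j+g_j(z),\qquad j=1,\dots,d .
\end{equation}
Each $g_j$ is a polynomial. Each of its monomials $z^\alpha$ satisfies $\alpha\cdot\lambda=\lambda_j$, and is either nonlinear or equal to $z_{j+1}$. Since $b$ is real, $\psi$ can be taken to be a real analytic diffeomorphism followed by an invertible complex linear map.

Put $w_j=-\operatorname{Re}\lambda_j$ and call $w\cdot\alpha$ the \emph{weight} of $z^\alpha$. The derivation $\LL=\sum_j(\lambda_jz_j+g_j)\partial_j$ preserves the finite dimensional space of polynomials of each weight. Hence the flow $\Phi_t$ of \eqref{NF} is a polynomial map of bounded degree for all $t\in\C$, and $P\circ\Phi_t=e^{t\LL}P$.

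Put also $\nu_j=d+j$. Every monomial of $g_j$ satisfies $\nu\cdot\alpha>\nu_j$. After rescaling $z_j$ by $\varepsilon^{\nu_j}$ with $\varepsilon$ small, we may therefore assume that $\|g_j\|\le w_j/2$, and that $\psi^{-1}$ maps the polydisc of radius $2$ into $\mathbb B$. On polynomials of weight $\mu$ the operator $\sum_jg_j\partial_j$ then has norm at most $\mu/2$. Consequently, for $P$ of weight $\mu$ and $t\ge0$,
\begin{equation}\label{decay}
\|\LL P\|\le C\mu\|P\|,\qquad e^{-3\mu t/2}\|P\|\le\|P\circ\Phi_t\|\le e^{-\mu t/2}\|P\| .
\end{equation}
In particular the unit polydisc is forward invariant. Choose $T_0$ so that $\psi(y(t;x))$ lies in the polydisc of radius $1/2$ for all $x\in K$ and $t\ge T_0$, and set $z^i=\psi(y_i(T_0))$.

Let $\QQ_N$ be the space of complex polynomials of degree less than $N$ in each variable. The following inequality is the source of the exponent \eqref{Xi}.

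\begin{prop}\label{P3}
Let the $y_0^i$ be sampled as in Theorem~\ref{T2}. Almost surely there is $C$ such that, for all powers of two $N\ge2$ and $k$ with $N\le k\le N^r$,
\[
\|P\|\le e^{Ck}\max_{i\le N^d/k}\big\|t\mapsto P(\Phi_tz^i)\big\|_{L^2(0,k/N)}\qquad\text{for all }P\in\QQ_{N/2}.
\]
\end{prop}

\begin{proof}
Put $n=N^d/k$ and define
\[
\MM:\QQ_N\to\C^{N^d},\qquad \MM P=\big(N^{-\kappa}(\LL^\kappa P)(z^i)\big)_{1\le i\le n,\ 0\le\kappa<k}.
\]
We declare the monomials orthonormal. By \eqref{decay} and $N\le k$, the operator norm of $\MM$ is at most $C^k$. The determinant $D$ of $\MM$ is a polynomial in $z^1,\dots,z^n$, of degree at most $s=CNk$ in each $z^i$.

\emph{Step 1: a large coefficient of $D$.} Let $J$ be a set of size $r$ satisfying \eqref{dio}, and fix $j_0\in J$. Tile $\{0,\dots,N-1\}^d$ by translates $\Gamma_1,\dots,\Gamma_n$ of a box with $k$ points. Choose the box to have side $N$ in direction $j_0$ and side $1$ in the directions outside $J$. Put $a_i=\sum_{\alpha\in\Gamma_i}\alpha$, and let $D_0$ be the coefficient of $\prod_i(z^i)^{a_i}$ in $D$.

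The polynomial $\LL^\kappa z^\alpha$ equals $(\alpha\cdot\lambda)^\kappa z^\alpha$ plus monomials $z^{\alpha'}$ with $\nu\cdot\alpha'>\nu\cdot\alpha$. So $D_0$ has the same value as for $g=0$. In that case the Laplace expansion writes $D$ as a sum over ordered partitions into sets $\Gamma_1',\dots,\Gamma_n'$ of size $k$. Each term is, up to sign, a product of Vandermonde determinants times the monomial in which $z^i$ has exponent $\sum_{\alpha\in\Gamma_i'}\alpha$.

Only the partition $\Gamma_i'=\Gamma_i$ produces the exponents $a_i$. Indeed, the quantity $\sum_i\sum_{\alpha\in\Gamma_i'}|\alpha-a_i/k|_2^2$ depends only on these exponents. It is minimized only by $\Gamma_i'=\Gamma_i$, because each $\alpha$ is strictly closer to the center of its own box than to any other center. Thus
\[
|D_0|^2=\prod_{i=1}^n\ \prod_{\substack{\alpha,\alpha'\in\Gamma_i\\ \alpha\ne\alpha'}}\frac{|(\alpha-\alpha')\cdot\lambda|}{N}.
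\]
Fix $\alpha\in\Gamma_i$ and let $\alpha'$ run along a line of $\Gamma_i$ in direction $j_0$. The numbers $(\alpha-\alpha')\cdot\lambda$ form an arithmetic progression with step $\lambda_{j_0}$. Hence the $p$-th smallest modulus is at least $(p-1)|\lambda_{j_0}|/2$. The smallest one is either omitted, when $\alpha'=\alpha$, or is at least $e^{-CN}$ by \eqref{dio}. So the line contributes a factor of at least $e^{-CN}$. There are $N^d$ choices of $\alpha$ and $k/N$ lines for each, and therefore $|D_0|\ge e^{-CkN^d}$.

\emph{Step 2: the determinant at the sample.} We use the Remez inequality of \citet{BG}: a polynomial $p$ of degree at most $s$ on a real ball satisfies $\sup|p|\le(C/|E|)^s\sup_E|p|$ for each measurable subset $E$ of the ball. The point $z^i$ is the image, under a fixed invertible linear map, of a real random vector with bounded density and bounded support. Hence, if $p_0\ne0$ is a coefficient of a polynomial $p$ on $\C^d$ of degree at most $s$, then
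\[
\mathbb P\big(|p(z^i)|\le\varepsilon^s|p_0|\big)\le C\varepsilon,\qquad\text{and so}\qquad \mathbb E\,|p_0/p(z^i)|^{1/(2s)}\le C .
\]
Let $D_i(z^1,\dots,z^i)$ be the coefficient of $\prod_{i'>i}(z^{i'})^{a_{i'}}$ in $D$. Then $D_n=D$, and $D_{i-1}$ is a coefficient of $D_i$ regarded as a polynomial in $z^i$. Conditioning successively gives $D\ne0$ almost surely and $\mathbb E|D_0/D|^{1/(2s)}\le C^n$.

With probability at least $1-e^{-N}$ we therefore have $|D|\ge|D_0|e^{-2s(Cn+N)}$. Both $n$ and $N$ are at most $N^{d-1}$. For each $N$ there are $O(\log N)$ values of $k$. By the Borel--Cantelli lemma, almost surely there is $C$ such that
\begin{equation}\label{Dlow}
|D|\ge e^{-CkN^d}\quad\text{for all pairs }(N,k).
\end{equation}

\emph{Step 3: one small polynomial gives many.} Let $P\in\QQ_{N/2}$ with $\|P\|=1$, and put $\varepsilon=|\MM P|_\infty$. The $q=(N/2)^d$ polynomials $z^\alpha P$ with $z^\alpha\in\QQ_{N/2}$ belong to $\QQ_N$. Leibniz' rule gives $|\MM(z^\alpha P)|_2\le C^k\varepsilon$.

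We bound their Gram determinant by Szeg\H o's argument. Its eigenvalues are integrals $\int|P|^2|e|^2$ over the unit torus with normalized Haar measure, where $e$ runs through an orthonormal basis of $\QQ_{N/2}$. On the torus $\sum_e|e|^2=q$. By Jensen's inequality the Gram determinant is at least $\exp(q\int\log|P|^2)$. By \citet{Mahler}, $\exp\int\log|P|\ge2^{-dN}\|P\|$.

Complete the $q$ polynomials by an orthonormal basis of their orthogonal complement. Hadamard's inequality, applied to the images under $\MM$, gives
\[
2^{-dNq}|D|\le(C^k\varepsilon)^q\,C^{kN^d}.
\]
Together with \eqref{Dlow} this yields $\varepsilon\ge e^{-Ck}$.

\emph{Step 4: from derivatives to values.} Put $\tau=k/N\ge1$ and $h(t)=P(\Phi_tz^i)$. By \eqref{decay}, $|h(t)|\le e^{CN|t|}$ on $\C$, while $|h|\le1$ and $|h'|\le CN$ on $[0,\infty)$. Suppose that $\|h\|_{L^2(0,\tau)}\le\delta\le1$. Then $|h|\le C(N\delta^2)^{1/3}$ on $[0,\tau]$. The two constants theorem in the disc $|t|<2\tau$, slit along $[0,\tau]$, gives $|h|\le C^k\delta^c$ for $|t|\le\tau$. For $\kappa<k$, Cauchy's estimate yields
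\[
N^{-\kappa}|h^{(\kappa)}(0)|\le\kappa!\,k^{-\kappa}C^k\delta^c\le C^k\delta^c .
\]
If this holds for every $i\le n$, Step 3 forces $\delta\ge e^{-Ck}$.
\end{proof}

We now pass from polynomials to holomorphic functions. Truncating a Taylor series at degree $N$ leaves a relative error of order $e^{-cN}$, which is too large for Proposition~\ref{P3} when $k\gg N$. We therefore let the flow act first, since it damps the terms of high weight. The same step makes the estimate tolerate large norms and perturbed trajectories.

\begin{lemma}\label{UC}
For each $\xi\ge1$ there are $c,N_0,\sigma_0>0$ with the following property. Let $\sigma\ge\sigma_0$, let $N$ be even with $N_0\le N\le c\sigma$, and suppose that
\begin{equation}\label{obs}
\|P\|\le e^{\sigma/8}\max_{i\le I}\big\|t\mapsto P(\Phi_tz^i)\big\|_{L^2(0,\sigma/2)}\qquad\text{for all }P\in\QQ_{N/2}.
\end{equation}
Let $F$ be holomorphic on $\mathbb B$ with $|F|\le e^{\xi\sigma}$. Let $\tilde y_1,\dots,\tilde y_I$ be continuous curves with
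\[
\sup_{[T_0,\sigma]}|\tilde y_i-y_i|\le e^{-\sigma},\qquad\|F(\tilde y_i)\|_{L^2(T_0,\sigma)}\le e^{-\sigma}.
\]
Then the Taylor coefficients of $F$ at $0$ of order at most $cN$ are bounded by $e^{-\sigma/4}$.
\end{lemma}

\begin{proof}
Decompose $F\circ\psi^{-1}=\sum_\mu F_\mu$ by weight. Cauchy's estimate gives $\sum_\mu\|F_\mu\|\le2^de^{\xi\sigma}$. Put
\[
\mu_0=\frac N2\min_jw_j,\qquad t=\frac{2(\xi+1)\sigma}{\mu_0},\qquad P=\sum_{\mu<\mu_0}F_\mu\circ\Phi_t,\qquad E=\sum_{\mu\ge\mu_0}F_\mu\circ\Phi_t .
\]
Then $P\in\QQ_{N/2}$, and $\|E\|\le2^de^{-\sigma}$ by \eqref{decay}. The ratio $t/\sigma$ is as small as we wish if $N_0$ is large. In particular we may assume $T_0+t\le\sigma/2$.

For $s\in[0,\sigma/2]$ set $\zeta_i(s)=\Phi_{-t}\big(\psi(\tilde y_i(T_0+t+s))\big)$. The map $\Phi_{-t}$ has bounded degree and coefficients at most $e^{Ct}$. Thus
\[
|\zeta_i(s)-\Phi_sz^i|\le Ce^{Ct-\sigma}\le e^{-\sigma/2}.
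\]
So $\zeta_i(s)$ lies in the unit polydisc, and $(P+E)(\zeta_i(s))=F(\tilde y_i(T_0+t+s))$. On this polydisc $P$ has Lipschitz constant at most $CN\|P\|$. Now \eqref{obs} gives
\[
\|P\|\le Ce^{\sigma/8}\sqrt\sigma\,\big(e^{-\sigma}+Ne^{-\sigma/2}\|P\|\big).
\]
For large $\sigma$ the last term is absorbed, and $\|P\|\le e^{-3\sigma/4}$.

If $\mu\le\mu_0/(12(\xi+1))$, then $3\mu t/2\le\sigma/4$. By \eqref{decay}, the terms $F_\mu$ of these weights have total norm at most $e^{-\sigma/2}$. For small $c$ they include all monomials of degree at most $cN$. Returning to the variable $y$ costs a factor of at most $C^N\le e^{\sigma/4}$.
\end{proof}

\section{Limits of Generalization}\label{S6}

We now show that Theorem~\ref{T2}(b) is essentially optimal. Assume (H2), fix a closed ball $\Omega'\subset\Omega$ centered at $0$, and put
\[
\mathcal E=\sup_{v\in\Sg}\|u_v-u^*\|_{C(\Omega')}.
\]

\begin{theo}\label{T3}
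Assume \textup{(H2)} and let $K$ be regular. If the tolerance $M$ is large enough and $\gamma$ is small, the following holds in the range \eqref{range} for every training set in $K$.
\begin{enumerate}
\item[(a)] $\mathcal E\ge\exp\big(-C\min\{L,(IL\log L)^{1/d}\}\big)$.
\item[(b)] If $f$ is linear and $\ell$ is quadratic, then $\mathcal E\ge\exp\big(-C\min\{L,(IL)^{1/d}\}\big)$.
\item[(c)] If, in addition, $A$ is diagonalizable and its eigenvalues span a space of dimension $r_0<d$ over $\Q$, then $\mathcal E\ge\exp\big(-CI^{1/(d-r_0)}\big)$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\overline V_\gamma$ be the series in (H2) truncated at degree $C_1L$. For large $C_1$ we have $\|\overline V_\gamma-\overline V\|_{C^2(\cOm)}\le\gamma$. Suppose that $Q$ is a polynomial of degree at most $C_1L$ without constant and linear terms. Suppose also that its $C^2(\cOm)$ norm and the $\ell_1$ norm of its coefficients are small, and that
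\begin{equation}\label{hsmall}
h_i(t):=B^\top\nabla Q(y_i(t))\quad\text{satisfies}\quad\|h_i\|_{L^2(0,\infty)}\le C\sqrt\gamma\quad\text{for all }i\le I .
\end{equation}
By Lemma~\ref{stab} in the Appendix, the objective value of $\overline V_\gamma+Q$ is at most $\frac1I\sum_iV(y_0^i)+C\gamma$. By Lemma~\ref{train}, the infimum is at least $\frac1I\sum_iV(y_0^i)-\gamma$. So $\overline V_\gamma+Q\in\Sg$ for large $M$.

Let $\zeta$ be a nonzero column of $B$. The choice $Q=\sqrt\gamma\,(\zeta\cdot y)^2$ gives
\begin{equation}\label{triv}
\mathcal E\ge c\sqrt\gamma .
\end{equation}

Next consider the real polynomials $Q=(\zeta\cdot y)\,p(y)$, where the monomials of $p$ have degrees in $[N,2N)$. They form a space of dimension at least $cN^d$. We normalize a nonzero $Q$ by $\|Q\|=e^{-C_0N}$ with $C_0$ large, so that the smallness requirements above hold. Since $Q$ vanishes on the hyperplane $\zeta\cdot y=0$, it is recovered on $\Omega'$ by integrating $\zeta\cdot\nabla Q$. Hence $\|B^\top\nabla Q\|_{C(\Omega')}\ge e^{-C_2N}$ for some $C_2\ge1$.

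If such a $Q$ satisfies \eqref{hsmall} and $N\le L/(2C_2)$, it follows that $\mathcal E\ge e^{-CN}$. For larger $N$ the same bound follows from \eqref{triv}. It remains to enforce \eqref{hsmall} by fewer than $cN^d$ linear conditions, with $N$ of the order claimed in each case. We may take $N$ larger than any fixed constant.

(a) By \eqref{decay}, each $y_i$ extends holomorphically to a region $\{\operatorname{Re}t>-c,\ |\operatorname{Im}t|<c(1+\operatorname{Re}t)\}$, on which $|y_i(t)|\le Ce^{-c\operatorname{Re}t}$. For large $C_0$ we have $|h_i|\le1$ there, and $|h_i(t)|\le e^{-cNt}$ for real $t\ge0$. The times $t\ge L$ are therefore negligible in \eqref{hsmall}. Cover $[0,L]$ by $O(\log L)$ intervals such that the concentric discs of four times their radii lie in the region. Require $h_i$ to vanish to order $\lceil L\rceil$ at their centers. Schwarz's lemma gives $|h_i|\le4^{-L}$ on $[0,L]$. These are $O(IL\log L)$ conditions, so $N=\lceil C(IL\log L)^{1/d}\rceil$ suffices.

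(b) Now $y_i(t)=e^{tA}y_0^i$, so $|h_i(t)|\le e^{CN|t|}$ on $\C$. The times $t\ge t_1=CL/N$ are negligible, and $|h_i|\le e^{CL}$ for $|t|\le4t_1$. Thus \eqref{hsmall} holds if each $h_i$ vanishes at $0$ to an order that is a large multiple of $L$. These are $O(IL)$ conditions.

(c) Each $h_i$ is a combination of the functions $e^{t\alpha\cdot\lambda}$ with $|\alpha|\le2N$. At most $CN^{r_0}$ of these are distinct. So $CIN^{r_0}$ conditions make all $h_i$ vanish identically, and $N=\lceil CI^{1/(d-r_0)}\rceil$ suffices.
\end{proof}

\begin{rem}
For a linear-quadratic problem with rational data and diagonalizable $A$, Theorems~\ref{T2} and~\ref{T3} give almost surely
\[
c\,\Xi-C\le\log(1/\mathcal E)\le C\,\Xi .
\]
If $r=d$, one initial condition forces all elements of $\Sg$ to converge as $\gamma\to0$. If $r<d$, no finite training set does. Theorem~\ref{T3} concerns the worst element of $\Sg$, and the exact minimizer of a particular problem may be more accurate.
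\end{rem}

\section{Conclusion}

For analytic problems with a generic spectrum, penalized closed loop training on one trajectory determines the Taylor series of the optimal feedback. Under (H2) it determines the feedback on the whole domain, and the exponent \eqref{Xi} describes how training accuracy can be exchanged for trajectories.

The results are asymptotic and concern near-minimizers of \eqref{LP}, not a particular algorithm for finding them. The constants depend on the dimension. For $I=1$ the bound decays more slowly than any power of $\gamma$, so the results do not conflict with the poor performance that \citet{KVW} observed for one initial condition. Whether the logarithm in Theorem~\ref{T3}(a) is needed for nonlinear problems remains open.

\appendix
\section{Appendix}

\begin{proof}[Proof of Propositions~\ref{P1} and~\ref{P2}]
The arguments follow the standard theory of semiconcave value functions \citep{CS}.

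\emph{Step 1: the origin.} By the direct method, admissible trajectories of bounded cost have locally uniformly convergent subsequences, and the cost is lower semicontinuous along them. So optimal controls exist where $V$ is finite, and $V$ is lower semicontinuous. On a shell $\varrho\le|y|\le2\varrho$ the running cost is at least $c(\varrho)|y'|$. Crossing the shell therefore has a fixed positive cost, and every trajectory of finite cost tends to $0$.

By \citet{Lukes}, under (H1) the HJB equation has an analytic solution $V_0$ near $0$, with $V_0(0)=0$ and $\nabla V_0(0)=0$, whose closed loop has a Hurwitz linearization. Thus $V\le V_0$ near $0$. Optimal trajectories that start close enough to $0$ then stay in the domain of $V_0$. The identity \eqref{ident} for $V_0$ gives $V=V_0$ on an open ball $B_0$ around $0$.

An optimal trajectory of bounded cost reaches any given small ball in bounded time, and its remaining cost is then small. Hence it stays in any given neighborhood of $0$ after a bounded time.

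\emph{Step 2: semiconcavity.} Let $(y,u)$ be optimal for $x\in\G$, and let $T$ be large. For $x'$ near $x$, let $\Psi(x')$ be the cost of using $u$ on $[0,T]$ and continuing optimally from the end point, which lies in $B_0$. The function $\Psi$ is smooth, $\Psi\ge V$, and $\Psi(x)=V(x)$. So $V$ is continuous at $x$, and limits of optimal trajectories from points $x_n\to x$ are optimal for $x$.

It follows that the optimal trajectories from points near $x$ keep a uniform distance from $\partial\Omega$. Hence $\G$ is open, and the functions $\Psi$ have locally uniform domains and $C^2$ bounds. Thus $V$ is locally semiconcave on $\G$. By the principle of optimality, optimal trajectories from $\G$ remain in $\G$.

By the maximum principle, $u=-B^\top p/\beta$, where
\begin{equation}\label{Ham}
y'=f(y)-\tfrac1\beta BB^\top p,\qquad p'=-Df(y)^\top p-\nabla\ell(y),\qquad p(T)=\nabla V(y(T)).
\end{equation}
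Moreover $p(0)=\nabla\Psi(x)$. Applying this at later initial times shows that $p(t)=\nabla V(y(t))$ whenever $V$ is differentiable at $y(t)$.

\emph{Step 3: regular balls.} For $T\in\mathbb N$ and $z\in B_0$, let $X_T(z)=y(0)$ for the solution of \eqref{Ham} with $y(T)=z$, whenever this solution stays in $\Omega$. By the theorems of Rademacher and Sard, almost every $x\in\G$ is a point of differentiability of $V$ and a regular value of every $X_T$.

For such $x$ the optimal trajectory $y$ is unique, since $p(0)=\nabla V(x)$. Fix a large $T$. At time $T$, the optimal trajectories from $x'$ near $x$ are close to $y(T)$, so their position is given by the local inverse of $X_T$. They are therefore unique, and their states $Y_t(x')$ and costates $P_t(x')$ are analytic in $x'$.

As long as $\det DY_t(x)\ne0$, we have $\nabla V=P_t\circ Y_t^{-1}$ almost everywhere near $y(t)$, so $V$ is analytic there. Liouville's formula and semiconcavity then give
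\[
\frac d{dt}\log\det DY_t(x)=\operatorname{div}b(y(t))\ge-C .
\]
Hence the determinant never vanishes, and $V$ is analytic near the whole trajectory. By continuous dependence and local stability, a small ball around $x$ is regular.

\emph{Step 4: Proposition~\ref{P2}.} Under (H2), $\overline V$ solves the HJB equation on $\Omega$ by analytic continuation. So the graph of $\nabla\overline V$ is invariant under \eqref{Ham}. An optimal pair $(y,p)$ from $x\in\G$ lies on this graph for large times, and hence for all times. Thus $y$ solves the closed loop system of $\overline V$, and \eqref{ident} for $\overline V$ gives $V(x)=\overline V(x)$. Since $\G$ is open and invariant, its compact subsets are regular.
\end{proof}

\begin{lemma}\label{stab}
For each regular $K$ there is $\eta>0$ with the following property. Let $v\in C^2(\cOm)$ with $\nabla v(0)=0$, and suppose that $F=u_v-u^*$ satisfies $\|F\|_{C^1(\overline U)}\le\eta$. Then the closed loop trajectory of $v$ from each $x\in K$ stays in $U$, tends to $0$ exponentially, and has cost at most
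\[
V(x)+C\int_0^\infty|F(y(t;x))|^2dt\le V(x)+C\|F\|^2_{C^1(\overline U)}.
\]
\end{lemma}

\begin{proof}
Write $y=y(\cdot\,;x)$. We have $|y(t)|\le Ce^{-ct}$ uniformly on $K$, and $A$ is Hurwitz. So the evolution operator of $\delta'=Db(y)\delta$ from time $s$ to time $t$ is bounded by $Ce^{-c(t-s)}$. Since $F(0)=0$, we also have $|F(y(t))|\le C\|F\|_{C^1(\overline U)}e^{-ct}$. As long as it is small, the difference $\delta$ between the trajectory of $v$ and $y$ satisfies
\[
\delta'=Db(y)\delta+BF(y)+O\big((\eta+|\delta|)|\delta|\big),\qquad\delta(0)=0 .
\]
For small $\eta$, variation of constants and a continuation argument give $|\delta(t)|\le C\eta e^{-ct}$ for all $t$. Young's convolution inequality then gives $\|\delta\|_{L^2}\le C\|F(y)\|_{L^2}$. Hence $\|F(y+\delta)\|_{L^2}\le C\|F(y)\|_{L^2}$, and \eqref{ident} completes the proof.
\end{proof}

\begin{lemma}\label{train}
Let $K$ be regular. There is $a\in(0,1)$ such that the following holds for small $\gamma$ in the range \eqref{range}, and for every training set in $K$. The infimum in \eqref{LP} is finite and at least $\frac1I\sum_iV(y_0^i)-\gamma$. Each $v\in\Sg$ satisfies $|\theta|_\infty\le1/\gamma$, and with $F=u_v-u^*$,
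\begin{equation}\label{close}
\sup_{[0,aL]}|\tilde y_i-y_i|\le\gamma^a,\qquad\|F(\tilde y_i)\|_{L^2(0,aL)}\le\gamma^a\qquad\text{for all }i\le I .
\end{equation}
Under \textup{(H2)} we also have $|\theta|_\infty\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: the finite horizon.} Consider an admissible trajectory $y$ from $x\in K$. Let $\Delta(s)$ be the left hand side of \eqref{ident}. By dynamic programming, $\Delta$ is nonnegative and nondecreasing. Let $h(s)$ be the cost incurred on $[s,T]$. We claim that, for a small constant $\delta_0$,
\begin{equation}\label{fh}
h(0)-V(x)\ge\min\{\Delta(L),\delta_0\}-\gamma .
\end{equation}
It suffices to treat $T=C_1L$ and $h(0)\le V(x)+\delta_0$. At some bounded time $s_0$ the state is then so close to $0$ that $V(y(s_0))\le\delta_0$. It follows that $h(s_0)\le2\delta_0$. For small $\delta_0$ the trajectory therefore remains, after $s_0$, in a ball where $V\le C\ell$. There $h'\le-cV(y)$.

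For every $s\ge s_0$ we have
\[
h(0)-V(x)=\Delta(s)+h(s)-V(y(s)).
\]
If $V(y(s))\le h(s)$ for some $s\in[T/2,T]$, this proves \eqref{fh}. Otherwise $h'\le-ch$ on $[T/2,T]$, so $h(T-1)\le Ce^{-cT}$. Then $V(y(s))\le Ce^{-cT}\le\gamma$ for some $s\in[T-1,T]$, provided $C_1$ is large. Again \eqref{fh} follows. Averaging \eqref{fh} gives the lower bound on the infimum.

\emph{Step 2: a competitor.} Compact subsets of $\R^d$ are polynomially convex, so functions analytic near them admit geometrically convergent polynomial approximations \citep[the Bernstein--Walsh theorem; see][]{Levenberg}. Thus there are polynomials $V_n$ of degree $n$ with $\|V_n-V\|_{C^2(\overline U)}\le Ce^{-cn}$. We may assume that $V_n(0)=0$ and $\nabla V_n(0)=0$. Their coefficients have $\ell_1$ norm at most $C^n$.

Take $n$ to be a small multiple of $L$. By Lemma~\ref{stab}, the infimum is at most $\frac1I\sum_iV(y_0^i)+C\gamma^{a_0}$ for some $a_0\in(0,1]$. Under (H2) we use instead the series $\overline V$ truncated at degree $C_1L$, and obtain the same bound with $a_0=1$.

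\emph{Step 3: conclusion.} Let $v\in\Sg$, and let $\Delta_i$ belong to $\tilde y_i$. Steps 1 and 2 give
\[
\frac1I\sum_{i=1}^I\min\{\Delta_i(L),\delta_0\}+\gamma\Big(\frac{1-\omega}2|\theta|_2^2+\omega|\theta|_1\Big)\le C\gamma^{a_0}.
\]
This yields both bounds on $\theta$. Since $I\le L^d$, it also yields $\Delta_i(L)\le\gamma^{a_0/2}$ for every $i$.

As long as $t\le L$ and $\tilde y_i$ has stayed close to $y_i$, the identity \eqref{ident} gives $\|F(\tilde y_i)\|_{L^2(0,t)}\le C\gamma^{a_0/4}$. Since $\tilde y_i'=b(\tilde y_i)+BF(\tilde y_i)$, Gronwall's lemma gives $|\tilde y_i(t)-y_i(t)|\le Ce^{Ct}\gamma^{a_0/4}$. For small $a$ these estimates persist up to $t=aL$ and imply \eqref{close}.
\end{proof}

In the next two proofs we take $v\in\Sg$ and put $F=u_v-u^*$, $\sigma=aL$ and $\xi=2/a$. By Lemma~\ref{train}, $|F|\le C/\gamma\le e^{\xi\sigma}$ on $\mathbb B$. Together with \eqref{close}, this shows that each component of $F$ satisfies the hypotheses on $F$ in Lemma~\ref{UC}. Only \eqref{obs} remains to be checked. Under (H2), $F$ is in addition bounded on each compact subset of $\mathcal D$, uniformly in $\gamma$ and $v$.

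\begin{proof}[Proof of Theorem~\ref{T1}]
Rational independence implies that $g=0$ in \eqref{NF}. By Proposition~\ref{P1}, countably many regular balls cover almost all of $\G$. For almost every $x$ in such a ball, all coordinates of $z^1=\psi(y(T_0;x))$ are nonzero. Fix such an $x$ and an even $N\ge N_0$. For $P=\sum_\alpha P_\alpha z^\alpha$ we have
\[
P(\Phi_tz^1)=\sum_\alpha P_\alpha(z^1)^\alpha e^{t\alpha\cdot\lambda},
\]
and the exponents $\alpha\cdot\lambda$ are distinct. So the $L^2(0,1)$ norm of this function is a norm on the finite dimensional space $\QQ_{N/2}$. Therefore \eqref{obs} holds for all small $\gamma$.

Lemma~\ref{UC} bounds the Taylor coefficients of $F$ of order at most $cN$ by $\gamma^{a/4}$. Since $N$ is arbitrary, this proves the estimate in (a). In particular the linearization of the learned closed loop converges to $A$.

Under (H2), Montel's theorem and (a) show that $F\to0$ locally uniformly on $\mathcal D$. The rest of (b) follows from Proposition~\ref{P2} and Lemma~\ref{stab}, applied to $K'$.
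\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix a sample sequence for which Proposition~\ref{P3} holds, and let $c_1\in(0,1)$ be small. If $c_1\Xi<2N_0$, the assertions are trivial after adjusting $c$ and $C$. Otherwise let $N$ be the largest power of two not exceeding $c_1\Xi$. Let $k$ be the smallest power of two with $k\ge\max\{N,N^d/I\}$. The definition \eqref{Xi} gives
\[
N\le k\le N^r,\qquad N^d/k\le I,\qquad k\le2c_1L .
\]
For small $c_1$, Proposition~\ref{P3} therefore implies \eqref{obs}, and $N_0\le N\le c\sigma$. Lemma~\ref{UC} proves (a).

Assume (H2). Then $F$ is uniformly bounded on $\mathbb B$. Part (a) and Cauchy's estimate for the remaining coefficients give
\[
|F|\le C(\gamma^c+e^{-c\,\Xi})\le Ce^{-c\,\Xi}
\]
on a smaller complex ball. The domain $\mathcal D$ is connected, and $F$ is locally uniformly bounded on it. Hadamard's three circles theorem, applied along a finite chain of balls, extends this bound to any compact subset of $\mathcal D$, with a smaller $c$. Cauchy's estimate gives the bound in $C^1(\Omega')$. The statements about $K'$ follow from Proposition~\ref{P2} and Lemma~\ref{stab}.
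\end{proof}

\end{document}
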